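# SPURIOUS ANTIMODES OF CONVEX HAZARD ESTIMATORS AND THE CHOICE OF THRESHOLD IN TAIL INDEX ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The maximum likelihood estimator of a convex hazard rate can turn upward although the true hazard never does. We locate this spurious antimode, up to an error bounded in probability, for every bounded convex hazard with a positive limit. The minimum of the fitted hazard estimates that limit at the rate of an oracle that balances bias against variance. On the logarithmic scale the limit is the exponent of a Pareto-type tail. By combining two monotone fits we obtain a Hill estimator that chooses its own threshold, has no tuning parameter, and attains the oracle rate for all convex or concave hazards bounded away from zero and infinity. The bounds hold for every sample size. They contain no factor of $\log\log n$, a factor which is unavoidable if the hazard is only assumed to be monotone.

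*Key words and phrases.* convex hazard rate, antimode, Hill estimator, threshold selection, adaptive estimation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent lifetimes with hazard rate $h$ and survival function $S$. Put $T=X_{(n)}$ and $Y(t)=\#\{i:X_i\ge t\}$. The log-likelihood of a candidate hazard $g$ is

$$\sum_i\log g(X_i)-\int_0^T g(t)Y(t)\,dt. \tag{1.1}$$

Jankowski and Wellner [JW1, JW2] define the convex maximum likelihood estimator (MLE) $\hat h_n$ by deleting the term $\log g(T)$ and maximizing over nonnegative convex functions. In [JW1] it is computed by profiling over the *antimode*, a point at which $g$ is smallest.

One of their examples leaves a puzzle. The 213 air conditioning failure times of [Pro] are usually explained by a mixture of exponentials, whose hazard decreases. Yet $\hat h_n$ has an antimode at 375 hours, with about a dozen observations or fewer beyond it. After a resampling study, [JW1] set this fit aside in favour of a convex decreasing one. We ask: *when the true hazard decreases, where does the fitted antimode fall, and does it estimate anything?*

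The answer comes from extreme value theory. Suppose that $h(t)\to\alpha\in(0,\infty)$. Then $e^{X_i}$ has a Pareto-type tail with exponent $\alpha$. Hill's estimator [Hil] of $1/\alpha$ is the mean excess of the $X_i$ over a threshold $t$. Its relative bias is governed by $b(t)$, and its relative standard deviation is about $k(t)^{-1/2}$, where

$$b(t)=|h(t)/\alpha-1|,\qquad k(t)=nS(t).$$

For monotone $h$, the best balance between the two is the *oracle rate*

$$\delta_n=\delta_n(h)=\inf_{t\ge0}\max\{b(t),\,k(t)^{-1/2}\}.$$

Fix $B\ge2$. Let $\mathcal H_B$ be the class of continuous positive hazards on $[0,\infty)$ that are convex or concave and satisfy $\sup h\le B\inf h$. Its convex members are nonincreasing and its concave members are nondecreasing. In both cases $b$ is convex and decreases to zero. We prove the following, uniformly over $\mathcal H_B$.

- If $h$ is convex, the antimode of $\hat h_n$ falls where the slope of $h$ ceases to be detectable, and $\min\hat h_n$ estimates $\alpha$ at the rate $\delta_n$ (Theorem 2.1).
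- The point at which a monotone convex or concave fit becomes flat is a threshold for Hill's estimator. The larger of these two thresholds yields the rate $\delta_n$, whether $h$ is convex or concave (Theorem 3.1).
- This rate cannot be improved at any $h\in\mathcal H_B$, in the two-point minimax sense (Proposition 3.3).

The choice of threshold has a large literature. Under an exact second order expansion of the tail, the best threshold can be estimated asymptotically [HW, DK]. Without such an expansion, the guarantees of [GS, CK, BT, LST] rest on comparisons between thresholds and lose a logarithmic or iterated logarithmic factor. For instance, when $b\le AS^\rho$ with $\rho$ unknown, the adaptive rate is $(n/\log\log n)^{-\rho/(2\rho+1)}$, and the iterated logarithm is necessary [CK, BT]. We obtain $n^{-\rho/(2\rho+1)}$. This is possible because our model is smaller: it restricts the shape of $b$, although not its rate of decay. Shape constraints were used in [MR] to smooth tail index estimators, but the threshold there is left to the user.

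The local theory of convex estimators [GJW, JW2, DHS] concerns fixed interior points. In regression, convexity is known to permit adaptation without logarithmic loss [CLX, CCZ]. We know of no earlier result on the convex hazard MLE at infinity.

Section 2 treats $\hat h_n$. Section 3 treats the monotone fits and states the technical results, and Section 4 contains examples. Proofs are in the Appendix.

Throughout, $n\ge2$, and $c,C$ denote positive constants depending only on $B$; $C_p$ may also depend on $p$. We do not compute these constants or derive limit distributions. The results hold for any choice of maximizer. Errors are measured by

$$d(x,\alpha)=\min\{1,|x/\alpha-1|\}.$$

## 2. The Convex Maximum Likelihood Estimator

For $h\in\mathcal H_B$ define

$$s_n=\min\{t\ge0:\ b(t)-b(t+1/\alpha)\le k(t)^{-1/2}\},\qquad k_n=k(s_n).$$

Thus $s_n$ is the first time at which the change in the hazard over a span $1/\alpha$ is no larger than the sampling noise. Let $\hat\alpha_n=\min\hat h_n$.

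**Theorem 2.1.** *Let $h\in\mathcal H_B$ be convex. For all $L>0$ and $p\ge1$,*

$$P\big(\alpha|a-s_n|>L\text{ for some antimode }a\text{ of }\hat h_n\big)\le Ce^{-c\sqrt L}, \tag{2.1}$$

$$E\,d(\hat\alpha_n,\alpha)^p\le C_p\,\delta_n^p. \tag{2.2}$$

**Remark 2.2.** If $s_n>0$, convexity gives $k_n^{-1/2}\le B/(1+\alpha s_n)$. Also $k_n\ge ne^{-B\alpha s_n}$, so that always $k_n\ge c\log^2n$. By (2.1), the number of observations beyond the antimode, divided by $k_n$, is bounded away from zero and infinity in probability. In particular, with probability tending to one the fit displays a wear-out phase that does not exist.

The delicate half of (2.1) is that the fit stops falling soon after $s_n$. A slope of order $k_n^{-1/2}$, continued to the last observation, would cost a logarithmic factor in (2.2). But a fit that keeps falling forces certain integrated residuals to stay on one side of a small boundary over many scales. As with an integrated random walk [Sin], this is unlikely.

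## 3. Monotone Estimators and the Tail Exponent

### 3.1. A Hill estimator that chooses its threshold

Let $\hat h_n^+$ maximize the full likelihood (1.1) over nonnegative convex nonincreasing functions. This is the estimator finally adopted in [JW1] for the air conditioning data. Let $\hat h_n^-$ maximize (1.1) over nonnegative concave nondecreasing functions.

Write $\hat\alpha_n^\pm=\hat h_n^\pm(T)$, and let $\hat\tau_n^\pm$ be the first point at which $\hat h_n^\pm$ takes this value. Lemma 3.4 below gives

$$\hat\alpha_n^\pm\sum_i(X_i-\hat\tau_n^\pm)_+=\#\{i:X_i>\hat\tau_n^\pm\}+\vartheta,\qquad 0\le\vartheta\le1,$$

where $\vartheta=0$ unless $\hat\tau_n^\pm$ is an observation. Up to this correction, $1/\hat\alpha_n^\pm$ is Hill's estimator with threshold $\hat\tau_n^\pm$.

Let $(\bar\tau_n,\bar\alpha_n)$ be whichever pair $(\hat\tau_n^\pm,\hat\alpha_n^\pm)$ has the larger threshold, with ties broken arbitrarily.

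**Theorem 3.1.** *Let $h\in\mathcal H_B$. For all $L>0$ and $p\ge1$,*

$$P(\alpha|\bar\tau_n-s_n|>L)\le Ce^{-c\sqrt L},\qquad E\,d(\bar\alpha_n,\alpha)^p\le C_p\,\delta_n^p.$$

*The same bounds hold for $(\hat\tau_n^+,\hat\alpha_n^+)$ if $h$ is convex, and for $(\hat\tau_n^-,\hat\alpha_n^-)$ if $h$ is concave.*

Evaluating the definition of $\delta_n$ at the point where $S(t)=n^{-1/(2\rho+1)}$ gives the next result.

**Corollary 3.2.** *If $h\in\mathcal H_B$ and $b\le AS^\rho$ for some $A\ge1$ and $\rho>0$, then*

$$\{E\,d(\bar\alpha_n,\alpha)^p\}^{1/p}\le C_pA\,n^{-\rho/(2\rho+1)}.$$

### 3.2. Lower bounds

Write $\alpha_g$ for the limit of a hazard $g$.

**Proposition 3.3.** (i) *For every $h\in\mathcal H_B$ and $n$ there is a $g\in\mathcal H_B$ with the following properties. It has the same shape as $h$, it satisfies $\delta_n(g)\le\delta_n(h)$, and it obeys every bound $b\le AS^\rho$ that $h$ obeys. Moreover, every estimator $\tilde\alpha$ satisfies*

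$$\max_{f\in\{h,g\}}P_f\big(|\tilde\alpha/\alpha_f-1|\ge c\,\delta_n(h)\big)\ge1/4.$$

(ii) *For all large $n$ and every estimator $\tilde\alpha$, there is a nonincreasing hazard $h$ with values in $[1/2,1]$ such that*

$$P_h\big(|\tilde\alpha/\alpha_h-1|\ge c\sqrt{\log\log n}\;\delta_n(h)\big)\ge1/2.$$

Part (ii) is the argument of [CK], restated for hazards. It shows that convexity, and not merely monotonicity, is responsible for Theorem 3.1.

### 3.3. Some technical results

By a change of time scale we now take $\alpha=1$. Then $1/B\le h\le B$, and

$$e^{-Bx}\le k(t+x)/k(t)\le e^{-x/B}\qquad(t,x\ge0). \tag{3.1}$$

We treat the three fits together. Let $\hat h$ be any one of them and let $\hat\alpha$ be the corresponding estimate. Put $\sigma=-1$ for $\hat h_n^-$ and $\sigma=1$ otherwise, so that $\sigma\hat h$ is convex.

We attach two points $\tau_L,\tau_R$ to the fit. For $\hat h_n^\pm$, both equal $\hat\tau_n^\pm$. For $\hat h_n$, whose antimodes form an interval $[a_1,a_2]$, set

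$$(\tau_L,\tau_R)=(a_2,a_1)\ \text{ if }\hat\alpha>0,\qquad(\tau_L,\tau_R)=(a_1,a_2)\ \text{ if }\hat\alpha=0.$$

In all cases $\sigma\hat h$ is nonincreasing on $[0,\tau_L]$ and nondecreasing on $[\tau_R,T]$, and $\hat h(\tau_L)=\hat h(\tau_R)=\hat\alpha$.

By *knots* we mean $0$, $\tau_L$, $\tau_R$ and the changes of slope of $\hat h$. Let $N$ be the counting measure of the observations, with $T$ omitted in the case of $\hat h_n$. Define

$$R(dt)=\frac{N(dt)}{\hat h(t)}-Y(t)\,dt,\qquad D=\sigma(h-\hat h),\qquad r=\sigma\Big(\frac1{\hat h}-\frac1h\Big)=\frac{D}{h\hat h}.$$

**Lemma 3.4.** *Each fit exists and is piecewise linear with finitely many pieces. An observation lying at a knot can be divided between the two sides of that knot so that the following hold.*

(L) *If $u<v\le\tau_L$ are knots and $\phi$ is convex and Lipschitz, then $\sigma\int_u^v\phi\,dR\le0$. When $u=0$ and $\sigma=-1$ we require $\phi(0)=0$.*

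(R) *If $\phi$ is affine and nonincreasing, then $\sigma\int_{\tau_R}^T\phi\,dR\le0$.*

All integrals with a knot as an endpoint use this division. Conditions of this type go back to [GJW, JW2]. Our use of them with piecewise linear test functions is in the spirit of [DFJ].

To measure the noise, put

$$Z(t)=\sum_{i:X_i>t}\Big\{\frac1{h(X_i)}-(X_i-t)\Big\},\qquad \zeta(t)=\sup_{x\ge t}|Z(x)|+2B\,1\{T\ge t\},$$

and $I(t)=\zeta(t)+\int_t^\infty\zeta(x)\,dx$. Let $E(s,y)$ be the event that

- (E1) $I(t)\le y(1+|s-t|)\sqrt{k(t)}$ for all $0\le t\le s+10$;
- (E2) the interval $(t,t+\frac14)$ contains at least $c_0k(t)$ observations, for all $0\le t\le s+10$;
- (E3) $\sum_i(X_i-s)_+^2\le y\,k(s)$.

**Lemma 3.5.** *We have $EI(t)\le C\sqrt{k(t)}$ for all $t\ge0$. For a suitable $c_0=c_0(B)>0$ and all $p\ge2$, $s\ge0$ and $1\le y\le\sqrt{k(s)}$,*

$$P(E(s,y)^c)\le C_py^{-p}.$$

Call the fit *matched* if $\sigma h$ is convex, and *opposite* otherwise. The next two lemmas are deterministic. In them, $c_1=c_1(B)\le1$ is a sufficiently small constant.

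**Lemma 3.6.** *Let $s=s_n$ for a matched fit and $s=0$ for an opposite fit, and put $\eta=k(s)^{-1/2}$. Suppose that $1\le y\le c_1/\eta$, that $E(s,y)$ occurs, and that $\tau_L\ge s+4$. Then*

$$r(t)\ge-Cy\eta\,(t-s)\quad\text{at all atoms of }N\text{ in }[s+2,\tau_L], \tag{3.2}$$

$$|\hat\alpha-1|\le Cy\,\delta_n\,(\tau_L-s). \tag{3.3}$$

**Lemma 3.7.** *Let the fit be matched and let $s\ge0$ be arbitrary. Suppose that $1\le y\le c_1\sqrt{k(s)}$, that $E(s,y)$ occurs, and that $u=\tau_R\le s+5$. With $\epsilon_u=y(1+|s-u|)k(u)^{-1/2}$,*

$$b(u+1)-b(u+2)\le C\epsilon_u,\qquad|\hat\alpha-1|\le b(u+1)+C\epsilon_u.$$

**Proposition 3.8.** *With $s$ as in Lemma 3.6, every fit satisfies $P(\tau_L>s+L)\le Ce^{-c\sqrt L}$. A matched fit also satisfies $P(\tau_R<s_n-L)\le Ce^{-cL}$.*

## 4. Examples

**4.1. Mixtures of exponentials.** Let $S(t)=(1-\pi)e^{-\lambda t}+\pi e^{-\mu t}$, with $\lambda<\mu$ and $0<\pi\le1/2$. The hazard is the convex part of a logistic curve. It decreases to $\lambda$, and $b(t)\asymp e^{-(\mu-\lambda)t}$. With $\rho=(\mu-\lambda)/\lambda$,

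$$k_n\asymp n^{2\rho/(2\rho+1)},\qquad\delta_n\asymp n^{-\rho/(2\rho+1)}.$$

The number of observations in the spurious wear-out phase therefore has the order of the optimal sample fraction of [HW]. The floor of the fitted bathtub estimates the failure rate of the more reliable component.

**4.2. Two extremes.** For exponential data, $s_n=0$ and $\delta_n=n^{-1/2}$. By contrast, the terminal value of the MLE of a merely nonincreasing hazard is the smallest of all reciprocal Hill estimators, which is inconsistent.

For $h(t)=1+1/(1+t)$ we find $\delta_n\asymp1/\log n$, and of order $\log^4n$ observations lie beyond the antimode.

**4.3. Shape constraints in the tail only.** Suppose that $h\to\alpha\in(0,\infty)$, that $h$ is convex or concave on some half-line, and that $b=O(S^\rho)$. Compute $\bar\alpha$ from the $m=\lceil n/\log n\rceil$ excesses over $U=X_{(n-m)}$.

Given $U$, these form a sample with hazard $h(U+\cdot)$, which lies in $\mathcal H_2$ with probability tending to one. Moreover $m/S(U)=n(1+o_P(1))$, and the point where $S=n^{-1/(2\rho+1)}$ exceeds $U$ with probability tending to one. Theorem 3.1 gives $\bar\alpha-\alpha=O_P(n^{-\rho/(2\rho+1)})$.

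This applies to the logarithms of data with tail $x^{-\alpha}q(x^{-\beta})$, where $\beta>0$, $q$ is analytic at zero and $q(0)>0$. Indeed, $h$ is then a power series in $e^{-\beta t}$, so $h''$ is eventually of one sign. The Student, Fréchet, Burr and heavy-tailed generalized Pareto laws are of this form.

## References

[BT] S. Boucheron and M. Thomas. Tail index estimation, concentration and adaptivity. *Electron. J. Stat.*, 9, 2015.

[CCZ] T. T. Cai, R. Chen, and Y. Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

[CK] A. Carpentier and A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, 25, 2015.

[CLX] T. T. Cai, M. G. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 41, 2013.

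[DFJ] L. Dümbgen, S. Freitag, and G. Jongbloed. Consistency of concave regression with an application to current-status data. *Math. Methods Statist.*, 13, 2004.

[DHS] H. Deng, Q. Han, and B. Sen. Inference for local parameters in convexity constrained models. arXiv:2006.10264.

[DK] H. Drees and E. Kaufmann. Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.*, 75, 1998.

[GJW] P. Groeneboom, G. Jongbloed, and J. A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 29, 2001.

[GS] I. Grama and V. Spokoiny. Statistics of extremes by oracle estimation. *Ann. Statist.*, 36, 2008.

[Hil] B. M. Hill. A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, 3, 1975.

[HW] P. Hall and A. H. Welsh. Adaptive estimates of parameters of regular variation. *Ann. Statist.*, 13, 1985.

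[JW1] H. K. Jankowski and J. A. Wellner. Computation of nonparametric convex hazard estimators via profile methods. Technical Report 542, Department of Statistics, University of Washington, 2008.

[JW2] H. K. Jankowski and J. A. Wellner. Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli*, 15, 2009.

[LST] J. Lederer, A. Sabourin, and M. Taheri. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

[MR] S. Müller and K. Rufibach. Smooth tail index estimation. *J. Stat. Comput. Simul.*, 79, 2009.

[Pro] F. Proschan. Theoretical explanation of observed decreasing failure rate. *Technometrics*, 5, 1963.

[Sin] Ya. G. Sinai. Distribution of some functionals of the integral of a random walk. *Theoret. and Math. Phys.*, 90, 1992.

## Appendix

We keep the normalization $\alpha=1$ and begin with three sets of elementary facts.

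*Bias.* Let $t_n$ be the first $t$ with $b(t)\le k(t)^{-1/2}$. Then $\delta_n=k(t_n)^{-1/2}$ and $s_n\le t_n$, so $k_n^{-1/2}\le\delta_n$. If $s_n>0$, then $k_n^{-1/2}=b(s_n)-b(s_n+1)\le B$. By (3.1),

$$(1+|s-u|)^4k(u)^{-1/2}\le Ck(s)^{-1/2}\qquad(0\le u\le s+5). \tag{A-1}$$

For $y\ge1$ we also have

$$b(w)-b(w+1)\le y\,k(w)^{-1/2}\quad\Longrightarrow\quad b(w)\le Cy\,\delta_n. \tag{A-2}$$

This is clear if $w\ge t_n$. Otherwise convexity gives $b(w)\le b(t_n)+(1+t_n-w)\,y\,k(w)^{-1/2}$, and (A-1) applies.

*Signal.* The function $r$ has the sign of $D$. Since $\hat h\le B+|D|$,

$$|r|\ge\frac{|D|\wedge1}{2B^2},\qquad\text{and}\qquad|r|\le2B^2|D|\ \text{ wherever }\hat h\ge\frac1{2B}. \tag{A-3}$$

*Noise.* Put $M(dt)=N(dt)/h(t)-Y(t)\,dt$, so that $\sigma R=\sigma M+rN$. The mass of $M$ to the right of $t$ is at most $\zeta(t)$ in absolute value; the term $2B$ in $\zeta$ allows for a divided atom and an omitted one.

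Let $\phi$ have Lipschitz constant $K$, and write $\|\phi\|_u=|\phi(u)|+K$. Since $\zeta$ is nonincreasing, integration by parts gives

$$\Big|\int_u^v\phi\,dM\Big|\le|\phi(u)|\zeta(u)+|\phi(v)|\zeta(v)+K\int_u^v\zeta\le2\|\phi\|_uI(u). \tag{A-4}$$

Consequently,

$$\sigma\int_u^v\phi\,dR\le0\quad\Longrightarrow\quad\int_u^v\phi\,r\,dN\le2\|\phi\|_uI(u). \tag{A-5}$$

*Proof of Lemma 3.4.* The existence and form of $\hat h_n$ are given in [JW2]. For the monotone fits, replace a convex $g$ by the maximum of its supporting lines at the observations. Replace a concave $g$ by the polygon through the origin and the points $(X_i,g(X_i))$. Either replacement preserves the values $g(X_i)$ and does not increase $g$.

In both classes $\max_ig(X_i)\le2\int gY/X_{(1)}$. Hence $\int gY$ is bounded along a maximizing sequence, and the polygons have bounded values and slopes. A maximizer therefore exists, and every maximizer is such a polygon. In particular $\hat h_n^-(0)=0$ and $\hat\tau_n^->0$.

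If $\hat h+\epsilon\phi$ stays in the class for small $\epsilon>0$, then $\int\phi\,dR\le0$. Suppose first that $\hat\alpha>0$, which is automatic for the monotone fits, and put

$$G(x)=\sigma\int(t\wedge x)\,R(dt),\qquad x\ge0.$$

The direction $-\sigma(t\wedge x)$ shows that $G\ge0$. At a positive knot $x$ the reverse direction is also allowed, so $G(x)=0$. The one-sided derivatives of $G$ there satisfy

$$\sigma R([x,T])\le0\le\sigma R((x,T]).$$

We can thus divide the atom at $x$ so that $R$ has zero mass to the right of $x$. At zero we have $G(0)=0$, and for $\sigma=1$ the directions $\pm1$ give $R([0,T])=0$. Two integrations by parts now yield

$$\sigma\int_u^v\phi\,dR=-\int_{(u,v)}G\,d\phi'\le0,$$

which is (L). Property (R) holds because $\int_{\tau_R}^TdR=0$ and $\sigma\int_{\tau_R}^T(t-\tau_R)\,dR=G(T)\ge0$.

If $\hat\alpha=0$, use instead

$$G_1(x)=-\int(x-t)_+\,R(dt),\qquad G_2(x)=-\int(t-x)_+\,R(dt).$$

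Both are nonnegative on the real line. The first vanishes at the knots in $[0,a_1]$, and the second vanishes at $a_2$. Their derivatives have only downward jumps, so the derivatives vanish at these points too. The same integration by parts, with $G_1$, gives (L). The equalities $G_2(a_2)=G_2'(a_2)=0$ give (R). □

*Proof of Lemma 3.5.* The variable $Z(t)$ is a sum of $n$ independent centered terms, each with $p$th absolute moment at most $C_pS(t)$. The process $Z(t)-Z(x)$, $x\ge t$, is a counting process martingale with terminal value $Z(t)$. For $p\ge2$, the inequalities of Doob and Rosenthal bound the $L_p$ norm of $\zeta(t)$ by

$$C_p\{k(t)^{1/2}+k(t)^{1/p}\}.$$

By Minkowski's inequality and (3.1), the same bound holds for $I(t)$. Taking $p=2$ gives the first claim.

Now $k(s)\ge1$, so the bound is at most $C_p\sqrt{k(t)}$ for $t\le s+10$. Apply Markov's inequality at the points $(s+10-j)_+$, $j=1,2,\dots$, and use that $I$ is nonincreasing. It follows that (E1) fails with probability at most $C_p\sum_j(yj)^{-p}$.

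Each interval in (E2) contains an interval $(j/8,(j+1)/8)$, whose expected count is at least $ck(j/8)$. By Chernoff's bound and (3.1), (E2) fails with probability at most $Ce^{-ck(s)}\le C_py^{-p}$.

Finally, Rosenthal's inequality bounds the $L_p$ norm of the sum in (E3) by $C_pk(s)$. □

On $E(s,y)$ we have $T>s+10$. The omission of $T$ from $N$ therefore does not affect the counts used in the next two proofs.

*Proof of Lemma 3.6.* For matched and opposite fits alike,

$$D(t')\ge D(t)-\eta(1+t'-t)\qquad(s\le t\le t'\le\tau_L). \tag{A-6}$$

Indeed, $-\sigma\hat h$ is nondecreasing on this range. In the opposite case $\sigma h$ is nondecreasing too. In the matched case it drops by at most $\eta$ on each unit interval beyond $s_n$.

*Step 1: $D(s+2)\ge-Cy\eta$.* Suppose that $D(s+2)\le-\epsilon-3\eta$ with $0<\epsilon\le1$. By (A-6), $D\le-\epsilon$ on $[s,s+2]$.

Let $u$ be the last knot not exceeding $s$, and let $v$ be the first knot not less than $s+2$. Let $x_1$ be the least point of $[u,s]$ at which $D\le0$, and let $x_2$ be the greatest such point of $[s+2,v]$. Let $\phi$ be the convex function which is affine on each side of $s+1$ and satisfies

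$$\phi(x_1)=\phi(x_2)=0,\qquad\phi(s+1)=-\epsilon.$$

We claim that $\phi D\ge0$ on $[u,v]$, and that $|\phi|\le|D|$ on $[u,s+1]$.

- In the matched case $D$ is convex on $[u,s]$ and on $[s+2,v]$, because $\hat h$ is affine there. Comparison with chords gives $D\le\phi\le0$ on $[x_1,x_2]$. It also gives $D\ge\phi\ge0$ on $[u,x_1)$ and $(x_2,v]$.
- In the opposite case $u=x_1=0$ and $D$ is nondecreasing, so the claim is immediate.

If $u=0$ and $\sigma=-1$, then $D(0)=-h(0)<0$, so $\phi(0)=0$. Thus (L) applies in all cases.

Put $\ell=s+1-u\ge1$. Then $\|\phi\|_u\le2\epsilon\ell$. The interval $[u,u+1]$ contains an interval of length $1/4$ at distance at least $1/4$ from $x_1$. There $|D|\ge|\phi|\ge\epsilon/(4\ell)$. By (A-3), (A-5), (E1) and (E2),

$$c\,(\epsilon/\ell)^2k(u)\le C\epsilon\ell\cdot y\ell\sqrt{k(u)}.$$

Hence $\epsilon\le Cy\ell^4k(u)^{-1/2}\le Cy\eta$, by (A-1). For small $c_1$ the last bound is below one, so the restriction $\epsilon\le1$ is harmless. This proves Step 1.

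Now consider a point of $[s+2,\tau_L]$ at which $D<0$. If $\sigma=1$, then $\hat h>h$ there. If $\sigma=-1$, then $\hat h\ge\hat h(s+2)\ge1/B-Cy\eta$. In both cases $\hat h\ge1/(2B)$ once $c_1$ is small. So (3.2) follows from Step 1, (A-6) and (A-3).

*Step 2: $D(s+3)\le Cy\eta$.* Suppose that $D(s+3)\ge\epsilon+2\eta$ with $0<\epsilon\le1$. By (A-6), $D\ge\epsilon$ on $[s+3,s+4]$, and $D(t)\ge-\eta(t-s)$ on $[s+3,\tau_L]$. As above, the second bound gives $r(t)\ge-C\eta(t-s)$.

Apply (L) on $[0,\tau_L]$ to $\phi(t)=(t-s-3)_+$, and then (A-5) on $[s+3,\tau_L]$. We obtain

$$c\,\epsilon\,k(s)-C\eta\sum_i(X_i-s)_+^2\le2I(s+3).$$

By (E1) and (E3), $\epsilon\le Cy\eta$. This proves Step 2.

*Step 3.* The two steps and (A-6) show that $|D(s+2)|$ and $|D(s+3)|$ are at most $Cy\eta$. Consider the nonnegative quantities

$$\Delta=b(s+2)-b(s+3),\qquad\hat\Delta=\sigma\{\hat h(s+2)-\hat h(s+3)\}.$$

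In the matched case, $D(s+3)-D(s+2)=\hat\Delta-\Delta$ and $\Delta\le\eta$. In the opposite case the same difference equals $\hat\Delta+\Delta$. Either way, both quantities are at most $Cy\eta$.

By (A-2), $b(s+2)\le Cy\delta_n$. By convexity, $|\hat\alpha-\hat h(s+2)|\le\hat\Delta\,(\tau_L-s)$. Since $\eta\le\delta_n$, (3.3) follows. □

*Proof of Lemma 3.7.* The function $D$ is nonincreasing on $[u,T]$. Choose $x\in[u,T]$ such that

$$\phi(t)=\frac{x-t}{1+x-u}$$

satisfies $\phi D\ge0$ on this interval. Then $\|\phi\|_u=1$, and (R) applies.

Suppose that $D(u+1)\ge\epsilon$ or $D(u+2)\le-\epsilon$, with $0<\epsilon\le1$. Then $|D|\ge\epsilon$ on a unit interval inside $[u,u+3]$. This contains an interval of length $1/4$ at distance at least $1/4$ from $x$, on which

$$|\phi(t)|\ge\frac{|x-t|}{4+|x-t|}\ge\frac1{17}.$$

By (A-3), (A-5) and (E2), $c\,\epsilon\,k(u)\le2I(u)$. So $\epsilon\le C\epsilon_u$ by (E1), and this bound is below one by (A-1) and the choice of $c_1$. Therefore

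$$-C\epsilon_u\le D(u+2)\le D(u+1)\le C\epsilon_u.$$

The difference $D(u+1)-D(u+2)$ is the sum of the nonnegative terms $b(u+1)-b(u+2)$ and $\sigma\{\hat h(u+2)-\hat h(u+1)\}$. Each is thus at most $C\epsilon_u$. By convexity, the second term also bounds $|\hat h(u+1)-\hat\alpha|$. Both assertions follow. □

*Proof of Proposition 3.8.* Let $m$ be a large integer. For $1\le j\le m+1$ put $w_j=s+jm$ and $\kappa_j=k(w_j)$. The first assertion follows once we show that

$$P(\tau_L>w_{m+1})\le Ce^{-cm}. \tag{A-7}$$

If $\kappa_{m+1}\le e^{-m/(2B)}$, this holds because $\tau_L\le T$ and $P(T>w_{m+1})\le\kappa_{m+1}$. Otherwise (3.1) gives $k(s)\ge\kappa_j\ge e^{m/(2B)}$ for $j\le m$. Take $y=e^{m/(8B)}$. For large $m$ we have $y\le c_1\sqrt{k(s)}$, and Lemma 3.5 gives $P(E(s,y)^c)\le Ce^{-cm}$.

For $j\le m$ define

$$V_j=\sigma\sum_{i:X_i>w_j}\Big\{\frac{(X_i-w_j)1\{X_i\le w_{j+1}\}}{h(X_i)}-\frac{(X_i\wedge w_{j+1}-w_j)^2}{2}\Big\}.$$

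On the event $E(s,y)\cap\{\tau_L>w_{m+1}\}$, this equals $\sigma\int_{(w_j,w_{j+1}]}(t-w_j)\,dM$. On the same event, apply (L) to $(t-w_j)_+$. Use (A-4) on $(w_{j+1},\tau_L]$, and (3.2) for the term involving $r$. The result is

$$V_j\le W_j:=2(m+1)I(w_{j+1})+Cy\eta\sum_i(X_i-w_j)_+(X_i-s)\qquad(j\le m).$$

By (3.1), both $\sqrt{\kappa_{j+1}}$ and $\eta\kappa_j$ are at most $e^{-m/(2B)}\sqrt{\kappa_j}$. Lemma 3.5 then gives

$$EW_j\le Cm^2y\,e^{-m/(2B)}\sqrt{\kappa_j}\le Ce^{-cm}\sqrt{\kappa_j}.$$

Let $Y_j$ be the number of observations above $w_j$. Given the history up to time $w_j$, the variable $V_j$ is a sum of $Y_j$ independent, identically distributed, centered terms. Their third absolute moments are at most $C$. Their variance is

$$\int_{w_j}^{w_{j+1}}\frac{(t-w_j)^2}{h(t)}\frac{S(t)}{S(w_j)}\,dt\ge\frac{e^{-B}}{3B}.$$

By the Berry–Esseen theorem there is a $c_2=c_2(B)>0$ such that, for large $m$, the conditional probability of $V_j>c_2\sqrt{\kappa_j}$ is at least $1/4$ whenever $Y_j\ge\kappa_j/2$. Conditioning successively, we get

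$$P\big(Y_j\ge\kappa_j/2\text{ and }V_j\le c_2\sqrt{\kappa_j}\text{ for all }j\le m\big)\le(3/4)^m.$$

By the inequalities of Markov and Chebyshev, outside an event of probability $Ce^{-cm}$ we have $W_j\le c_2\sqrt{\kappa_j}$ and $Y_j\ge\kappa_j/2$ for all $j\le m$. This proves (A-7).

For the second assertion we may assume that $L$ is large and that $s=s_n-L>0$. Take $y=e^{L/(4B)}$. This is allowed in Lemma 3.7, because $\sqrt{k(s)}\ge e^{L/(2B)}/B$. If $E(s,y)$ occurs and $u=\tau_R<s$, then convexity of $b$, Lemma 3.7 and (A-1) give

$$k_n^{-1/2}\le b(u+1)-b(u+2)\le Cy\,k(s)^{-1/2}\le Ce^{-L/(4B)}k_n^{-1/2}.$$

This is impossible for large $L$. Hence $P(\tau_R<s)\le P(E(s,y)^c)\le Ce^{-cL}$. □

*Proof of Theorems 2.1 and 3.1.* We first treat the locations. For a matched monotone fit, the bound is Proposition 3.8. The threshold of an opposite fit exceeds $L$ with probability at most $Ce^{-c\sqrt L}$. Since $s_n\ge0$, the bound for $\bar\tau_n$ follows.

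For $\hat h_n$ with $\hat\alpha>0$, the antimodes form the interval $[\tau_R,\tau_L]$, and Proposition 3.8 again suffices. If $\hat\alpha=0$, they form $[\tau_L,\tau_R]$, which contains no observation other than possibly $T$. Suppose then that $\tau_L\le s_n+L$ and $\tau_R\ge s_n-L$, but that some antimode lies further than $2L$ from $s_n$. One of the intervals $(s_n+L,s_n+2L)$ and $(s_n-2L,s_n-L)$ must then lie in $[0,T]$ and contain no observation. For each interval this has probability at most $e^{-L/B}$, as one sees by conditioning on the number at risk at its left end. This proves (2.1).

We turn to the estimates of $\alpha$. We may assume $\delta_n\le c_1^2$, since $d\le1$. Let $1\le y\le c_1/\delta_n$, and consider a matched fit on the event

$$E(s_n,y)\cap\{\tau_L\le s_n+y\}.$$

For every $p$, the complement has probability at most $C_py^{-p}$.

If $\tau_L\ge s_n+4$, then (3.3) gives $|\hat\alpha-1|\le Cy^2\delta_n$. Otherwise $u=\tau_R\le s_n+5$; when $\hat\alpha=0$ this follows from (E2). Lemma 3.7 and convexity of $b$ then give

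$$|\hat\alpha-1|\le b(s_n)+C(1+|s_n-u|)\,\epsilon_u\le Cy\delta_n,$$

where we used (A-2) at $w=s_n$, and (A-1). Thus

$$P\big(d(\hat\alpha,1)>Cy^2\delta_n\big)\le C_py^{-p}. \tag{A-8}$$

For $y>c_1/\delta_n$ we have $y^2\delta_n>1$, so (A-8) holds for all $y\ge1$. As $p$ is arbitrary, integration gives the moment bounds for matched fits.

It remains to prove (A-8) for $\bar\alpha_n$. Let $(\tau,a)$ denote the threshold and estimate of the matched monotone fit, and $(\tau',a')$ those of the opposite fit. We need only consider the case $\tau'\ge\tau$. We may work on $E(0,y)\cap\{\tau'\le y\}$, whose complement has probability at most $C_py^{-p}$.

If $\tau'\ge4$, then (3.3) gives $|a'-1|\le Cy^2\delta_n$. If $\tau'<4$, then by (E2) the mass of $N$ beyond either threshold lies between $cn$ and $n$. Apply (R) with $\phi=\pm1$, and then (A-5), to each fit. This shows that $1/a-1$ and $1/a'-1$ differ by at most $Cy/\sqrt n$ from the averages of $1/h-1$ over the observations beyond $\tau$ and $\tau'$, respectively.

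The function $1/h-1$ has constant sign, and $\tau\le\tau'$. Therefore

$$|1/a'-1|\le C|1/a-1|+Cy/\sqrt n.$$

Here a divided atom contributes at most $C/n$. Finally, $n^{-1/2}\le\delta_n$, and $d(x,1)$ and $d(1/x,1)$ agree up to a factor of two. So (A-8) for $a$ implies (A-8) for $\bar\alpha_n$. □

*Proof of Proposition 3.3.* The Kullback–Leibler divergence between samples with hazards $f$ and $g$ is

$$n\int\Big(f\log\frac fg-f+g\Big)S_f\le n\int\frac{(f-g)^2}{g}S_f. \tag{A-9}$$

(i) Write $h=1+\sigma b$ and put $g=1+\sigma\max(b,\epsilon)$, where $\epsilon=c_3\delta_n$ and $c_3$ is small. As $\delta_n\le B$, we may assume $\epsilon\le1/2$.

The hazard $g$ has the same shape as $h$ and lies in $\mathcal H_B$. It agrees with $h$ on $[0,t_n)$, and more generally on the initial interval where $b\ge\epsilon$. Beyond that interval it is constant. Also $|g/\alpha_g-1|\le b$ everywhere. These facts give $\delta_n(g)\le\delta_n(h)$ and the assertion about bounds $b\le AS^\rho$.

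By (A-9), the divergence is at most $C\epsilon^2k(t_n)=Cc_3^2$, which is at most $1/2$ for small $c_3$. By Pinsker's inequality, the total variation distance between the two samples is at most $1/2$. Since $|\alpha_g-\alpha_h|=\epsilon$, the two-point testing bound gives the result.

(ii) Let $J=\lfloor\frac14\log n\rfloor$. For $1\le j\le J$ put

$$\epsilon_j=2^j\Big(\frac{\log J}{8n}\Big)^{1/2},\qquad h_j(t)=1-\epsilon_j1\{t\ge j\log4\}.$$

For large $n$, all $\epsilon_j$ are at most $1/2$. Evaluating at $t=j\log4$ shows that $\delta_n(h_j)\le2^jn^{-1/2}$. By (A-9), the divergence of the $h_j$ sample from a standard exponential sample is at most $2n4^{-j}\epsilon_j^2=\frac14\log J$.

The intervals of radius $\epsilon_j/4$ about the limits $1-\epsilon_j$ are disjoint. By Fano's inequality, for some $j$ the estimator misses the $j$th interval with $h_j$-probability at least $3/4-\log2/\log J$, which is at least $1/2$ for large $n$. Since $\epsilon_j\ge c\sqrt{\log\log n}\,\delta_n(h_j)$, the proof is complete. □
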